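# One Block Suffices: A Short Proof of Universal Approximation with the Polynomial Mixer

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the universal approximation theorem that Picard et al. state for Polymorphers, for every $1\le p\le\infty$. The approximating network is a single block. Its mixer adds up powers of two that identify the grid cell of the input, and its feed-forward layer reads the answer from a table. The proof needs only binary expansions and polynomials in one variable. The original statement leaves the activation of the mixer free, and the floor function works for all $p$. The usual continuous activations work for $p<\infty$, and also for $p=\infty$ if tokens may be padded with zeros.

## 1. Introduction

> *Simplify, simplify.*
> — *Walden*, Henry David Thoreau

The Polynomial Mixer (PoM) of Picard et al. [1] replaces self-attention by one sum over the tokens, at a cost linear in the sequence length. Their main theorem says that the resulting networks, called Polymorphers, approximate every continuous sequence-to-sequence function on a compact set. However, their argument is indirect. It gives an informal contextual mapping lemma and refers for everything else to the proof of Yun et al. [2], which builds a deep Transformer in several stages and treats only $p<\infty$.

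We ask how much of this machinery is needed, and find that one formula can replace it. If $z_{rj}$ are the entries of the input after positional encoding, our $j$-th output token is
$$
T\Big(z_{1j}+B\sum_{r,i}2^{\lfloor z_{ri}/\delta\rfloor}\Big).
$$
The sum identifies the input to within $\delta$, the term $z_{1j}$ identifies the position $j$, and the piecewise linear function $T$ stores the desired values. These are the three parts of a Polymorpher block: the mixer, the skip connection and the feed-forward layer.

We contribute the following:

- We prove the theorem of [1] for all $1\le p\le\infty$ with one block and no increase in token dimension, taking the floor function as the activation of the mixer.
- We deduce from the same formula that every usual activation works when $p<\infty$.
- We show that these activations also work for $p=\infty$ on zero-padded tokens. We do not settle whether the padding is necessary in that case.

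## 2. Related Work

We know of no proof for Polymorphers other than that of [1]. We therefore discuss the proofs for attention and sum pooling, and indicate what we take from them.

**Quantize, Encode, Look Up.** Yun et al. [2] quantize the input with feed-forward layers, give each pair of grid cell and position its own code with attention layers, and memorize the outputs with further feed-forward layers. Kajitsuka and Sato [3] reduce this to one attention layer between two feed-forward networks. The closest construction to ours is that of Jiao et al. [4], whose attention merely averages the tokens. For $p<\infty$ it uses two blocks and keeps the token dimension. Our plan comes from this line of work, as does the use of a positional encoding to move tokens into disjoint ranges [2]. Encoding a set by a sum of distinct powers comes from Deep Sets [5]. Sumformer [6] applies that encoding to a grid, obtaining uniform approximation with discontinuous maps.

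**Uniform Approximation.** With continuous activations, the uniform results of [4, 6] enlarge the tokens. So do those of de Feo [7] and Hong et al. [8], who emulate an ordinary network on the whole sequence and then invoke its universality [9]. Proposition 3.4 adapts this idea. Discontinuous activations offer another route: the floor function has been used as a quantizer in ordinary networks [10] and in Transformers [11]. Park et al. [12] show that a threshold activation gives uniform approximation at widths where ReLU alone fails.

Our own step is to let the polynomial of the mixer produce the code directly from the raw entries. This removes the quantization network and its error analysis.

## 3. Method

We recall the architecture (Sec. 3.1), prove the theorem (Sec. 3.2), and discuss the cost and scope of the proof (Sec. 3.3).

### 3.1. Polynomial Mixer and Polymorpher

**Polynomial Mixer.** A sequence is a matrix $Z\in\mathbb R^{d\times n}$, with entries $z_{rj}$ and tokens (columns) $Z_j$. The mixer of [1], of degree $k$ and internal dimension $D$, is
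$$
\mathrm{PoM}(Z)=W_o\big[\sigma(W_sZ)\odot H(Z)\big],\qquad
H(Z)=\sum_{i=1}^n\sum_{m=1}^k\alpha_m\odot h(W_hZ_i)^m .
$$
Its parameters are $W_h,W_s\in\mathbb R^{D\times d}$, $W_o\in\mathbb R^{d\times D}$ and $\alpha_m\in\mathbb R^D$. The sigmoid $\sigma$, the activation $h$, the powers and the product $\odot$ act entrywise, and $H(Z)$ multiplies every column.

No condition on $h$ is imposed in [1]. We call $h$ *regular* if it is continuous and strictly monotone on some open interval. The identity, ReLU, GELU, SiLU and $\tanh$ are regular.

**Polymorpher.** A block is the map
$$
P(Z)=Y+\mathrm{FF}(Y),\qquad Y=Z+\mathrm{PoM}(Z).
$$
As in [2], the two-layer network $\mathrm{FF}(y)=W_2\,\mathrm{ReLU}(W_1y+b_1)+b_2$ acts on each token, and a learned positional encoding is a matrix $E\in\mathbb R^{d\times n}$ added to the input. A *one-block Polymorpher* is a map $X\mapsto P(X+E)$.

### 3.2. Theoretical Analysis

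We begin with a family of maps that one block computes exactly. Throughout, *piecewise linear* means continuous with finitely many affine pieces. Given $E\in\mathbb R^{d\times n}$, a piecewise linear $T:\mathbb R\to\mathbb R^d$ and a function $\varphi:\mathbb R\to\mathbb R$, define
$$
G_\varphi(X)_j=T\Big(z_{1j}+\sum_{r=1}^d\sum_{i=1}^n\varphi(z_{ri})\Big),\qquad Z=X+E. \tag{1}
$$

**Proposition 3.1 (One block).** *If $\varphi(t)=q\big(h(w(t+s))\big)$ for a polynomial $q$ and real numbers $w,s$, then $G_\varphi$ is a one-block Polymorpher.*

*Proof.* Write $q(t)=\sum_{m=0}^k a_mt^m$. As positional encoding, take $E$ with $s$ added to every entry. Set $D=d$, $W_h=w\,\mathrm{Id}$, $\alpha_m=(a_m,\dots,a_m)$ and $W_s=0$, so that every gate equals $1/2$. Let the first row of $W_o$ be $(2,\dots,2)$ and its other rows be zero. The first coordinate of $Y_j$ is then
$$
z_{1j}+s+\sum_{r,i}\big(\varphi(z_{ri})-a_0\big).
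$$
Hence the block outputs (1) if $\mathrm{FF}(y)=T(y_1-s+dn\,a_0)-y$. This is a two-layer ReLU network, because each piecewise linear function of one variable is a constant plus a linear combination of functions $\mathrm{ReLU}(\pm(t-b))$. ∎

Fix a compact set $\Omega\subset\mathbb R^{d\times n}$. With entrywise matrix norms, we measure errors by
$$
d_p(f,g)=\Big(\int_\Omega\|f(X)-g(X)\|_p^p\,dX\Big)^{1/p},\qquad
d_\infty(f,g)=\sup_{X\in\Omega}\|f(X)-g(X)\|_\infty .
$$
Here is the theorem of [1], with the depth and the activation made explicit.

**Theorem 3.2 (Universal approximation).** *Let $f:\Omega\to\mathbb R^{d\times n}$ be continuous, $1\le p\le\infty$ and $\epsilon>0$. Some one-block Polymorpher $g$ with learned positional encoding satisfies $d_p(f,g)\le\epsilon$. For every $p$, the activation $h$ can be taken to be the floor function. For $p<\infty$, it can also be any prescribed regular function.*

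The proof first takes $\varphi$ to be a staircase, which turns (1) into a lookup table.

**Lemma 3.3 (Lookup table).** *For every $\eta>0$ there are a matrix $E$, a bounded piecewise linear $T$, and numbers $B,\delta>0$ such that $\varphi(t)=B\,2^{\lfloor t/\delta\rfloor}$ satisfies $d_\infty(f,G_\varphi)\le\eta$.*

The lemma follows from the uniqueness of binary expansions and is proved in Appendix A. It remains to obtain the staircase from a polynomial.

*Proof of Theorem 3.2.* Since $\Omega$ has finite measure, Lemma 3.3 with small $\eta$ gives $d_p(f,G_\varphi)<\epsilon$. Let $I$ be a compact interval containing all entries of $X+E$ for $X\in\Omega$. Only the values of $\varphi$ on $I$ matter.

*Floor activation.* On $I$, the function $\lfloor t/\delta\rfloor$ takes finitely many values $a$. Choose a polynomial with $q(a)=B\,2^a$ at these values. Then $\varphi(t)=q(h(t/\delta))$ on $I$, and Proposition 3.1 gives $g$.

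*Regular activation, $p<\infty$.* Choose $w,s$ so that $u(t)=h(w(t+s))$ is continuous and injective on $I$. By the Weierstrass theorem on $u(I)$, polynomials in $u$ are uniformly dense in $C(I)$. On $I$, the staircase $\varphi$ is a pointwise limit of continuous functions: replace each jump by ever steeper ramps on its left. It is therefore a pointwise limit of polynomials $\varphi_\ell$ in $u$.

By Proposition 3.1, each $G_{\varphi_\ell}$ is a one-block Polymorpher. As $T$ is continuous and bounded, these maps are uniformly bounded and tend to $G_\varphi$ pointwise on $\Omega$. Dominated convergence gives $d_p(f,G_{\varphi_\ell})\to d_p(f,G_\varphi)<\epsilon$. ∎

One may also want uniform approximation with a prescribed continuous activation. This holds once a linear embedding and readout are allowed, as in [4, 7].

**Proposition 3.4 (Padded tokens).** *Let $h$ be regular, $f:\Omega\to\mathbb R^{d\times n}$ continuous and $\epsilon>0$. There are $E\in\mathbb R^{d\times n}$ and a block $P$ on tokens of dimension $d+dn$ such that the first $d$ rows $g(X)$ of $P\binom{X+E}{0}$ satisfy $d_\infty(f,g)\le\epsilon$.*

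This complement is proved in Appendix B. Theorem 3.2 does not depend on it.

### 3.3. Complexity and Scope

**How large is the block?** Its internal dimension is $D=d$. If each input entry ranges over at most $M$ steps of the staircase, the table has at most $nM^{dn}$ entries, and degree $k\le dnM$ suffices for the floor activation. The construction is an existence proof and says nothing about the small degrees used in practice.

**Comparing with Earlier Proofs.** The route through [1, 2] needs a quantization network, a contextual mapping, a memorization network, and a passage from modified layers to standard ones. The shorter proofs [3, 4] still build a feed-forward network ahead of the token mixing. Here that network is absent, the encoding is a binary expansion, and memorization is interpolation on a line. No exceptional region has to be measured, and Theorem 3.2 uses no approximation theorem in several variables.

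We do not use the contextual mapping lemma of [1]. Read literally, that informal statement fails for continuous $h$ and $n\ge2$. Near a sequence with distinct tokens, it would make $X\mapsto\mathrm{PoM}(X)_1$ a continuous injection from an open subset of $\mathbb R^{dn}$ into $\mathbb R^d$, contradicting invariance of domain. Separating finitely many grid cells is enough.

**What is not proved?** At $p=\infty$ we use either a discontinuous $h$, which the statement in [1] permits, or padded tokens. We do not prove the stronger version that requires $p=\infty$, a continuous $h$ and token dimension exactly $d$ all at once. The argument of [1] does not give that version either, since it rests on [2].

## 4. Conclusion

The universality of Polymorphers follows from a single formula, in which a sum of powers of two indexes a piecewise linear table. One block with constant gates evaluates it. We leave open whether deeper Polymorphers with continuous activations are uniformly universal without padding.

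## Appendix

Appendix A builds the lookup table, and Appendix B treats padded tokens.

### A. Proof of Lemma 3.3

Take $R>0$ with $\Omega\subset[-R,R]^{d\times n}$. Choose $E$ so that the $dn$ intervals $I_{rj}=E_{rj}+[-R,R]$ are at distance at least $1$ from one another. For $X\in\Omega$ and $Z=X+E$, we have $z_{rj}\in I_{rj}$. By uniform continuity, choose $0<\delta\le1$ such that $\|f(X)-f(X')\|_\infty\le\eta$ whenever $X,X'\in\Omega$ and $\|X-X'\|_\infty<\delta$.

Define the code of $X\in\Omega$ by
$$
c(X)=\sum_{r,i}2^{\lfloor z_{ri}/\delta\rfloor}.
$$
The exponents are distinct integers, ordered like the intervals $I_{ri}$. So the binary expansion of $c(X)$ determines each of them, and
$$
c(X)=c(X')\ \Longrightarrow\ \|X-X'\|_\infty<\delta. \tag{2}
$$

Only finitely many codes $\gamma$ occur. For each, pick $X^\gamma\in\Omega$ with $c(X^\gamma)=\gamma$. Take $B$ so large that the compact intervals $I_{1j}+B\gamma$, over all pairs $(j,\gamma)$, are pairwise disjoint. Let $T$ equal $f(X^\gamma)_j$ on $I_{1j}+B\gamma$. Extend it affinely across the gaps and by constants on the two remaining rays, so that it is bounded and piecewise linear.

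If $X\in\Omega$ has code $\gamma$, then for every $j$,
$$
G_\varphi(X)_j=T(z_{1j}+B\gamma)=f(X^\gamma)_j .
$$
By (2), this is within $\eta$ of $f(X)_j$. ∎

### B. Proof of Proposition 3.4

The mixer will copy the whole input into the padding of each token. Choose $E$ and $I_{rj}$ as in Appendix A. After adding a common constant to the entries of $E$, we can choose $w$ so that $u(t)=h(wt)$ is continuous and injective on a compact interval containing every $I_{rj}$. Put $Z=X+E$, and write a padded token as $(z,V)\in\mathbb R^d\times\mathbb R^{d\times n}$.

We use the classical fact that two-layer ReLU networks are uniformly dense in the continuous functions on any compact subset of a Euclidean space [9]. Indeed, the functions $y\mapsto e^{\langle a,y\rangle}$ span a dense algebra by Stone–Weierstrass, and each is a uniform limit of piecewise linear functions of $\langle a,y\rangle$.

The $n$ compact sets $\{(Z_j,X):X\in\Omega\}$ are disjoint, so $(Z_j,X)\mapsto f(X)_j$ is a well-defined continuous function on their union. Hence some two-layer ReLU network $N$ satisfies
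$$
\|N(Z_j,X)-f(X)_j\|_\infty\le\epsilon/2\qquad(X\in\Omega,\ 1\le j\le n).
$$
Let $L>0$ be a Lipschitz constant of $N$ for the norms $\|\cdot\|_\infty$.

By the Weierstrass theorem, there are polynomials $q_{rj}$ such that $q_{rj}(u(t))$ is within $\epsilon/(2nL)$ of $t-E_{rj}$ on $I_{rj}$, and within $\epsilon/(2nL)$ of $0$ on each $I_{ri}$ with $i\ne j$. The matrix $\hat X$ with entries
$$
\hat x_{rj}=\sum_{i=1}^n q_{rj}\big(u(z_{ri})\big)
$$
then satisfies $\|\hat X-X\|_\infty\le\epsilon/(2L)$.

Take $D=dn$ and $W_s=0$. Let internal channel $(r,j)$ read $w$ times coordinate $r$, use the nonconstant coefficients of $q_{rj}$, and write with weight $2$ into padding coordinate $(r,j)$. Then $Y_j=(Z_j,\hat X-A)$, where $A_{rj}=n\,q_{rj}(0)$ is constant.

Finally, set $\mathrm{FF}(z,V)=\big(N(z,V+A)-z,\ 0\big)$, which is a two-layer ReLU network. Then $g(X)_j=N(Z_j,\hat X)$. This is within $\epsilon/2$ of $N(Z_j,X)$, and hence within $\epsilon$ of $f(X)_j$. ∎
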